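# Learning-augmented smooth integer programs with inaccurate oracles: a quartic threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how inaccurate a predictive oracle for a *smooth integer program* can be before constant-factor approximation becomes impossible. For a nonnegative smooth objective of degree $d\ge4$ and a prediction with $\varepsilon$ adversarial errors, we give a deterministic polynomial-time algorithm whose ratio is constant whenever the optimum is $\Omega(n^{d-4}\varepsilon^4)$. We prove that every constant ratio is NP-hard polynomially below this threshold. In the *near-dense* regime, where the optimum is $\Omega(n^{d-1/2+\xi})$, the tolerable error is therefore $n^{7/8+\xi/4}$, compared with $n^{2\xi}$ for the existing guarantee. Beyond the threshold, our ratio decays polynomially. Even with an arbitrary prediction, it improves the best published worst-case ratio by a polynomial factor throughout the near-dense regime.

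## 1 Introduction

Many problems in combinatorial optimization amount to maximizing a low-degree polynomial over Boolean variables. For quadratic objectives, semidefinite programming recovers a constant fraction of the gap between the worst and the best solution. For general objectives of higher degree, the known guarantees deteriorate polynomially with the number of variables.

Learning-augmented algorithms approach such problems with the help of an *oracle* that predicts a solution. We study them for *smooth integer programs*,

$$\max_{x}\ p(x)\qquad\text{s.t. }x\in\{0,1\}^n,\tag{d-IP}$$

where $p$ is a $\beta$-smooth polynomial of degree at most $d$ (definition 2.1). The oracle supplies $\hat x\in\{0,1\}^n$. Its error is $\varepsilon=\|\hat x-x^*\|_1$, where $x^*$ is an optimal solution.

**Prior Works** Arora, Karger, and Karpinski [AKK99] gave an approximation scheme for *dense* instances, whose optimum is $\Omega(n^d)$. Bampis, Escoffier, and Xefteris [BEX24] accelerated it with a few predicted bits. He and Li [HL] used a full prediction to obtain additive loss $\tilde O(n^{d-1/2}\sqrt\varepsilon)$, and they introduced the *near-dense* regime, where the optimum is $\Omega(n^{d-1/2+\xi})$. There their guarantee becomes vacuous once $\varepsilon\gg n^{2\xi}$. Adversarial errors for linear objectives are studied in [Ant+24], and independent random errors in [Coh+24; GMM25].

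Without predictions, Khot and Naor [KN08] and He, Li, and Zhang [HLZ13] fix all but two arguments of a multilinear form at random and then apply Grothendieck's inequality. Up to logarithmic factors, the resulting ratio $n^{-(d-2)/2}$ is the best published general bound that we know of; see also [Hsi+24; THZ26]. Schemes that sample fibers of the coefficient tensor [FK99; Fer+05] exploit density, but their running time is exponential in a power of the inverse density.

These results leave a basic question open:

*How wrong can the oracle be while a constant-factor approximation remains possible?*

Our answer rests on two properties.

- *Even witnesses* (lemma 2.5). At a suitably shrunken copy of the prediction, some derivative of even order is large in the unknown direction $x^*-\hat x$. Orders zero and two are tractable, so the first obstruction has order four.
- *Fiber replacement* (theorem 2.6). The unknown direction can be replaced by fibers of the derivative tensor. The cost depends only on the density of the witness on the erroneous coordinates, although these coordinates are never identified.

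### 1.1 Our Contributions

Let $p_{\max}$ and $p_{\min}$ be the extreme values of $p$ on $\{0,1\}^n$, and let $R=p_{\max}-p_{\min}$. We measure a solution by its *differential ratio*

$$\operatorname{ratio}(z)=\frac{p(z)-p_{\min}}{R}.$$

For nonnegative $p$ this is at most the ordinary ratio $p(z)/p_{\max}$. Define

$$\tau_k=\frac{R}{\beta n^{d-k}\varepsilon^k}.$$

Our contributions are the following.

1. We give a deterministic polynomial-time algorithm (theorem 2.8) with
$$\operatorname{ratio}(z)\ \ge\ c_d\min_{\substack{2\le k\le d\\ k\text{ even}}}\max\{\tau_k,\varepsilon^{-1/2}\}^{k-2},$$
where $c_d>0$ depends only on $d$. The ratio is constant when $\tau_4=\Omega(1)$. When $\tau_3\to\infty$, a second algorithm attains $3/7-o(1)$ in expectation, for every fixed degree (theorem 2.10).

2. We prove that the exponent four is optimal for every $d\ge4$, unless $\mathrm P=\mathrm{NP}$ (theorem 3.1). For the advantage of odd MAX-$d$-XOR over a random assignment, the optimal exponent is three (theorem 4.1).

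3. With an *arbitrary* prediction, the first algorithm has ratio $\Omega(n^{-(1-2\xi)(\lfloor d/2\rfloor-1)})$ on nonnegative near-dense instances. For even $d$, this exceeds $n^{-(d-2)/2}$ by the factor $n^{\xi(d-2)}$.

For nonnegative near-dense instances with $\xi<1/2$, the errors compatible with a constant ratio compare as follows.

| Method | Order of the error $\varepsilon$ |
|---|---|
| Guarantee of [HL] | $n^{2\xi}$ |
| Returning $\hat x$ | $n^{1/2+\xi}$ |
| Algorithm 1 | $n^{7/8+\xi/4}$ |
| NP-hard, for every small $\zeta>0$ | $n^{7/8+\xi/4+\zeta}$ |

**Organization** Section 2 develops the algorithm, and section 3 proves that its threshold is optimal. Section 4 gives applications, and section 5 concludes. The appendix contains the deferred proofs.

## 2 Approach

We first treat quartic objectives and then pass to higher orders.

### 2.1 Preliminaries

The degree $d\ge3$ is fixed, and coefficients are rational. The symbols $\lesssim$ and $\gtrsim$ hide positive constants that depend only on $d$. We assume $R>0$. We also assume $\varepsilon\ge1$, since our algorithms keep $\hat x$ as a candidate.

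**Definition 2.1** ([AKK99; HL])**.** A polynomial of degree at most $d$ is *$\beta$-smooth* if each degree-$l$ coefficient has magnitude at most $\beta n^{d-l}$. For constant $\beta$ and $\xi\in(0,1/2]$, an instance is *near-dense* if $p_{\max}=\Omega(n^{d-1/2+\xi})$.

Let $P$ be the multilinear polynomial with $P(2x-\mathbf 1)=p(x)-p_{\min}$ for Boolean $x$. Then $0\le P\le R$ on $[-1,1]^n$. Our algorithms use only derivatives and comparisons of $P$, so they need not know $p_{\min}$. Any point of $[-1,1]^n$ can be rounded greedily, one coordinate at a time, without decreasing $P$. Write

$$\hat s=2\hat x-\mathbf 1,\qquad s^*=2x^*-\mathbf 1,\qquad h=x^*-\hat x.$$

Thus $s^*=\hat s+2h$, with $h\in\{-1,0,1\}^n$ and $\|h\|_1=\varepsilon$.

We view an order-$k$ tensor $T$ as a $k$-linear form. Let $|T|_\infty$ be the largest magnitude of an entry, and let

$$\|T\|_\square=\max\{|T(y_1,\dots,y_k)|: y_1,\dots,y_k\in[-1,1]^n\}.$$

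The symmetric tensor of $k$-th partial derivatives of $P$ at $b$ is $D^kP(b)$.

**Lemma 2.2.** *For $b\in[-1,1]^n$ and $1\le k\le d$, we have $|D^kP(b)|_\infty\le d\beta n^{d-k}$.*

*Proof.* Entries with a repeated index vanish. At most $n^{l-k}$ monomials of degree $l$ contain $k$ given distinct variables. After multilinearization and the change of variables, each contributes at most $\beta n^{d-l}$ to the derivative. Sum over $k\le l\le d$. □

Let $\Gamma=\{j/(3d^2):0\le j\le d\}\subset[0,1/(3d)]$. A polynomial $g$ of degree at most $d$ in $r\le d$ variables is recovered from its values on $\Gamma^r$ by Lagrange interpolation. Hence

$$\text{every coefficient of }g\text{ has magnitude}\ \lesssim\ \max_{\Gamma^r}|g|.\tag{1}$$

**Lemma 2.3.** *Let $\|b\|_\infty\le1/3$, $1\le k\le d$, and $y_1,\dots,y_k\in[-1,1]^n$. Then*

$$\max_{(t_1,\dots,t_k)\in\Gamma^k}\Big|P\Big(b+\sum_jt_jy_j\Big)\Big|\ \gtrsim\ |D^kP(b)(y_1,\dots,y_k)|.$$

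*All these points lie in $[-1,1]^n$. In particular, $\|D^kP(b)\|_\square\lesssim R$.*

*Proof.* Apply (1) to the coefficient of $t_1\cdots t_k$. Each point has sup-norm at most $2/3$. □

**Fact 2.4** ([AN06])**.** *There is an absolute constant $c>0$ and a deterministic polynomial-time algorithm that, given a matrix $M$, finds sign vectors $y,y'$ with $M(y,y')\ge c\|M\|_\square$.*

### 2.2 The Quartic Case

#### 2.2.1 Oracle-guided Expansion

At the vertex $\hat s$, each coordinate can move in only one direction. We therefore shrink the prediction toward the center, where both directions are feasible and odd orders cancel. Discarding odd parts by reflection is a familiar device in differential approximation; see [CT18] for that literature. The next lemma holds for every $d$.

**Lemma 2.5.** *There are $t\in\Gamma$ and an even $k\in\{0,\dots,d\}$ with $D^kP(t\hat s)(h,\dots,h)\gtrsim R$.*

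*Proof.* The polynomial $g(t)=P(ts^*)$ satisfies $g(1)=R$. By (1), some $t\in\Gamma$ has $g(t)\gtrsim R$.

Put $b=t\hat s$, so that $ts^*=b+2th$. Since $3t\le1$, the point $b-2th$ lies in $[-1,1]^n$, and $P$ is nonnegative there. Therefore

$$R\ \lesssim\ P(b+2th)+P(b-2th)=2\sum_{k\text{ even}}\frac{(2t)^k}{k!}D^kP(b)(h,\dots,h).$$

One summand is $\gtrsim R$, and $0\le(2t)^k/k!\le1$. □

If $k=0$, the point $t\hat s$ is already good. If $k=2$, fact 2.4 and lemma 2.3 produce a good point. For quartic objectives only $k=4$ remains.

#### 2.2.2 Analysis of Fiber Replacement

Let $T$ be a real symmetric tensor of order $k\ge3$ with $|T|_\infty\le1$. A *fiber* of $T$ is a vector obtained by fixing $k-1$ indices. There are at most $n^{k-1}$ fibers, and all lie in $[-1,1]^n$. Set

$$V=|T(h,\dots,h)|,\qquad W=\|T\|_\square,\qquad A=\max_{\text{fibers }f_j}|T(f_1,\dots,f_{k-2},h,h)|.$$

For $v$ in the complex span of the fibers, let $N(v)$ be the least value of $\sum_f|c_f|$ over representations $v=\sum_fc_ff$. Extending $T$ multilinearly to complex vectors, we have

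$$N\big(T(\cdot,v_2,\dots,v_k)\big)\le\prod_j\|v_j\|_1,\tag{2}$$

$$\|T(\cdot,v_2,\dots,v_k)\|_1\le2^kW\prod_j\|v_j\|_\infty,\tag{3}$$

$$|T(v_1,\dots,v_{k-2},h,h)|\le A\prod_jN(v_j).\tag{4}$$

Inequalities (2) and (4) follow by expanding the arguments. For (3), split each argument into real and imaginary parts, and test each resulting real vector against its sign pattern.

Now let $k=4$. Put $u=T(\cdot,h,h,h)$ and $G=T(u,\cdot,h,h)$. Since $\|h\|_2^2\le\varepsilon$, two applications of Cauchy–Schwarz give

$$\langle G,h\rangle=\|u\|_2^2\ge V^2/\varepsilon,\qquad T(u,G,h,h)=\|G\|_2^2\ge V^4/\varepsilon^3.$$

By (2) and (3), $N(u)\le\varepsilon^3$ and $N(G)\le\varepsilon^2\|u\|_1\le16\varepsilon^2W$. Thus (4) yields

$$A\ \ge\ \frac{V}{16}\Big(\frac V{\varepsilon^4}\Big)^2\frac VW.$$

For the witness of lemma 2.5 we have $V/W\gtrsim1$, by lemma 2.3. This is where the global optimality of $x^*$ is used: it bounds the $\ell_1$-mass of $u$, including its mass on the correctly predicted coordinates.

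### 2.3 Generalization to Higher Orders

Repeating this argument one coordinate at a time would double the exponent at every step. We instead replace the arguments simultaneously.

**Theorem 2.6.** *Let $T$ be a real symmetric tensor of order $k\ge3$ with $|T|_\infty\le1$. Let $h\in[-1,1]^n$ satisfy $\|h\|_1\le\varepsilon$, define $V,W,A$ as above, and suppose $V>0$. Then*

$$A\ \ge\ 2^{-k(k-3)}\,V\Big(\frac V{\varepsilon^k}\Big)^{k-2}\Big(\frac VW\Big)^{k-3}.$$

*Proof sketch.* The top singular vectors of $T(\cdot,\dots,\cdot,h,h,h)$ are combinations of fibers, but we control only their $\ell_2$-norms. We embed them in analytic families that are bounded in $\ell_1$ on one side of a strip and in $\ell_\infty$ on the other. Pairing the two sides lets us use (2) and (3) together. The full proof is in appendix A. □

For very small $V$, a fixed list of vectors does better. The following is a derandomized form of the random-sign argument of [KN08; HLZ13]. Let $\mathcal H$ consist of the rows of a Sylvester–Hadamard matrix of order in $[n,2n)$, restricted to $n$ columns.

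**Lemma 2.7.** *Some $r_1,\dots,r_{k-2}\in\mathcal H$ satisfy $|T(r_1,\dots,r_{k-2},h,h)|\ge V\varepsilon^{-(k-2)/2}$.*

*Proof.* A uniform row $r$ satisfies $\mathbb E\,rr^\top=I$. For independent rows, the mean square of the left side is therefore the squared Frobenius norm of $T(\cdot,\dots,\cdot,h,h)$. By Cauchy–Schwarz, this is at least $V^2/\|h\|_2^{2(k-2)}$. □

### 2.4 Algorithmic Framework

> **Algorithm 1: Oracle-guided fiber search**
>
> **Input:** objective $p$, prediction $\hat x$. **Output:** $z\in\{0,1\}^n$.
>
> 1. Initialize $\mathcal Y=\{\hat s\}\cup\{t\hat s:t\in\Gamma\}$.
> 2. For each $t\in\Gamma$ and each even $k\in[2,d]$ with $T=D^kP(t\hat s)\ne0$:
>    - Let $\mathcal D$ consist of $\mathcal H$ and the fibers of $T/|T|_\infty$.
>    - For each $(y_1,\dots,y_{k-2})\in\mathcal D^{k-2}$, apply fact 2.4 to $T(y_1,\dots,y_{k-2},\cdot,\cdot)$ to obtain $y_{k-1},y_k$. Add to $\mathcal Y$ all points $t\hat s+\sum_jt_jy_j$ with $t_1,\dots,t_k\in\Gamma$.
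> 3. Greedily round the best point of $\mathcal Y$, and return the corresponding Boolean vector.

**Complexity Analysis.** The algorithm makes $n^{O(d^2)}$ calls to polynomial-time routines. It needs neither $\varepsilon$ nor $\beta$.

**Theorem 2.8.** *For every $\beta$-smooth objective and every prediction, algorithm 1 returns $z$ with*

$$\operatorname{ratio}(z)\ \gtrsim\ \min_{\substack{2\le k\le d\\k\text{ even}}}\max\{\tau_k,\varepsilon^{-1/2}\}^{k-2}.$$

*Proof.* The right side is at most $1$, because of the term $k=2$. Take $t$ and $k$ from lemma 2.5. If $k=0$, then $P(t\hat s)\gtrsim R$ and we are done.

Otherwise, let $T=D^kP(t\hat s)$. Lemmas 2.5, 2.3 and 2.2 give

$$T(h,\dots,h)\gtrsim R,\qquad\|T\|_\square\lesssim R,\qquad|T|_\infty\lesssim\beta n^{d-k}.$$

We claim that some enumerated tuple satisfies

$$|T(y_1,\dots,y_{k-2},h,h)|\ \gtrsim\ R\max\{\tau_k,\varepsilon^{-1/2}\}^{k-2}.\tag{5}$$

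For $k=2$ the empty tuple works. For $k\ge4$, apply theorem 2.6 and lemma 2.7 to $T/|T|_\infty$, and take the better tuple.

Since $h\in[-1,1]^n$, the left side of (5) is at most $\|T(y_1,\dots,y_{k-2},\cdot,\cdot)\|_\square$. Fact 2.4 and lemma 2.3 each lose a constant factor, so some point of $\mathcal Y$ has value $\gtrsim$ the right side of (5). Rounding does not decrease this value. □

**Corollary 2.9.** *Let $d\ge4$, and let $p$ be nonnegative on $\{0,1\}^n$. For a constant $c_d>0$,*

$$p(z)\ \ge\ c_d\big(p_{\max}-\beta n^{d-4}\varepsilon^4\big).$$

*On near-dense instances, $p(z)/p_{\max}=\Omega(1)$ if $\varepsilon=O(n^{7/8+\xi/4})$, and $p(z)/p_{\max}=\Omega(n^{-(1-2\xi)(\lfloor d/2\rfloor-1)})$ for every prediction.*

*Proof.* If $R<p_{\max}/2$, every solution has value at least $p_{\max}/2$. Otherwise, since $\varepsilon\le n$, every $k\ge4$ satisfies

$$\tau_k\ \ge\ \tau_4\ \ge\ \frac{p_{\max}}{2\beta n^{d-4}\varepsilon^4}\ \ge\ \frac{p_{\max}}{2\beta n^d}.$$

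Substitute these bounds into theorem 2.8. The first claim is trivial when its right side is negative. □

The constant $c_d$ is small. With a somewhat better oracle, we can locate the errors that matter and remove its dependence on $d$.

**Theorem 2.10.** *Suppose that a polynomial-time algorithm attains expected differential ratio $\kappa$ on all quadratic objectives. Then a polynomial-time algorithm for (d-IP) with a prediction attains expected differential ratio $\kappa-O_d(\tau_3^{-1/7})$.*

One may take $\kappa=3/7$ by [Nes98; Ye99]. The proof is in appendix B.

## 3 Optimality of the Threshold

Corollary 2.9 gives a constant ratio whenever the optimum is $\Omega(n^{d-4}\varepsilon^4)$. We now show that this condition cannot be weakened by any polynomial factor.

**Theorem 3.1.** *Fix $d\ge4$, a rational $a\in(0,1]$, and $\zeta,\rho\in(0,1)$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm guarantees $p(z)\ge\rho\,p_{\max}$ on all nonnegative multilinear $1$-smooth instances of (d-IP) with*

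$$\varepsilon\le n^a\qquad\text{and}\qquad p_{\max}\ge n^{d-4+4a-\zeta}.$$

For $a>7/8+\xi/4$ and sufficiently small $\zeta$, these instances are near-dense. This gives the last row of the table in section 1.1.

### 3.1 Setup

Consider a system of parity equations on $N$ variables, each equation involving three distinct variables. Let $C(s)$ be the fraction of equations satisfied by $s\in\{\pm1\}^N$, minus the fraction violated. This is a homogeneous multilinear cubic. Håstad [Hås01] proved that, for every $\gamma>0$, it is NP-hard to distinguish

$$\text{YES: }\max C\ge1-\gamma\qquad\text{from}\qquad\text{NO: }\max|C|\le\gamma.$$

Let $w_i$ be the fraction of equations containing variable $i$. We may assume $w_i>0$, and we have $\sum_iw_i=3$. Following the standard Cauchy–Schwarz passage from odd to even degree, let $q$ be the multilinear polynomial that agrees on $\{\pm1\}^N$ with

$$\frac13\sum_i\frac{(\partial_iC(s))^2}{w_i}.$$

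**Lemma 3.2.** *The polynomial $q$ has degree at most four and is nonnegative on $[-1,1]^N$. The magnitudes of its coefficients sum to at most $1$. In the YES case $\max q\ge(1-\gamma)^2$, and in the NO case $\max q\le3\gamma$.*

*Proof.* The coefficient magnitudes of the quadratic $\partial_iC$ sum to at most $w_i$. This gives the degree and coefficient bounds. Nonnegativity extends from the vertices by multilinearity.

At a vertex $s$, Euler's identity and Cauchy–Schwarz give

$$(3C(s))^2=\Big(\sum_is_i\partial_iC(s)\Big)^2\le9q(s).$$

This settles the YES case.

In the NO case, let $\sigma$ be the sign pattern of $\nabla C(s)$. Since $|\partial_iC(s)|\le w_i$, we have $q(s)\le\frac13\langle\nabla C(s),\sigma\rangle$. By homogeneity $|C(s\pm\sigma)|\le8\gamma$, and hence

$$\langle\nabla C(s),\sigma\rangle=\tfrac12\big(C(s+\sigma)-C(s-\sigma)\big)-C(\sigma)\le9\gamma.\qquad\square$$

### 3.2 Hardness Guarantee

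*Proof of theorem 3.1.* Decreasing $\zeta$ strengthens the claim, so assume that $\zeta\le a$ and that $\zeta$ is rational. Fix $\gamma<\rho/6$, and let $N$ be large. Set

$$n=\lceil N^{5/\zeta}\rceil,\qquad \ell=\lfloor n^a/(2N)\rfloor.$$

Choose disjoint blocks $A_1,\dots,A_N\subset[n]$ of size $\ell$, and further disjoint blocks $B_1,\dots,B_{d-4}$ of size $\lfloor n/(2d)\rfloor$. Let $\mu_i(x)$ be the average of $2x_j-1$ over $j\in A_i$, and define

$$p(x)=(\ell/2)^4\,q\big(\mu_1(x),\dots,\mu_N(x)\big)\prod_{r=1}^{d-4}\sum_{j\in B_r}x_j.$$

This polynomial is multilinear and nonnegative. A degree-$l$ coefficient of $q(\mu(x))$ is $(2/\ell)^l$ times a partial derivative of $q$ at $-\mathbf1$, so its magnitude is at most $(2/\ell)^l$. The corresponding monomials of $p$ have degree $l+d-4$ and coefficients of magnitude at most $n^{4-l}$. Hence $p$ is $1$-smooth.

The maximum of $q$ is attained at a vertex. Consequently

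$$p_{\max}=\Lambda\max q,\qquad\Lambda=(\ell/2)^4\lfloor n/(2d)\rfloor^{d-4}=\Omega(n^{d-4+4a-4\zeta/5}).$$

Some optimum equals $1$ outside $A_1\cup\dots\cup A_N$. The prediction $\hat x=\mathbf1$ therefore has error at most $N\ell\le n^a$.

In the YES case $p_{\max}\ge\Lambda/2$, so the promise holds and the assumed algorithm returns value at least $\rho\Lambda/2$. In the NO case every solution has value at most $3\gamma\Lambda<\rho\Lambda/2$. Running the algorithm with a polynomial time limit distinguishes the two cases. □

## 4 Applications

**MAX-$k$-SAT** Without repeated clauses the objective is $4^k$-smooth [HL]. For $k\ge4$, algorithm 1 thus recovers a constant fraction of the gap between the worst and the best assignment whenever that gap is $\Omega(n^{k-4}\varepsilon^4)$.

**MAX-$d$-XOR** Let $d\ge3$ be odd. Each $d$-set of variables carries at most one parity equation, with weight in $[0,1]$. The *advantage* $\Phi(s)$ is the satisfied weight minus the violated weight. Since $\Phi$ is odd, differential ratio $1/2$ is trivial. The meaningful task, studied in [KN08], is to approximate $\Phi_{\max}$ itself.

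**Theorem 4.1.** *A deterministic polynomial-time algorithm finds $s\in\{\pm1\}^n$ with*

$$\frac{\Phi(s)}{\Phi_{\max}}\ \gtrsim\ \min_{2\le k\le d}\max\Big\{\frac{\Phi_{\max}}{n^{d-k}\varepsilon^k},\ \varepsilon^{-1/2}\Big\}^{k-2}.$$

*This ratio is constant if $\Phi_{\max}=\Omega(n^{d-3}\varepsilon^3)$. For rational $a\in(0,1]$ and $\zeta>0$, every constant ratio is NP-hard under the promise $\varepsilon\le n^a$ and $\Phi_{\max}\ge n^{d-3+3a-\zeta}$.*

*Proof.* Run algorithm 1 on $\Phi$ with three changes. Use all orders $1\le k\le d$. For $k=1$, let $y_1$ be the sign pattern of the gradient. Finally, close $\mathcal Y$ under negation, so that a large value of $|\Phi|$ suffices.

We have $|D^k\Phi(b)|_\infty\le n^{d-k}$ on $[-1,1]^n$. Lemma 2.3 holds with $\Phi$ and $\Phi_{\max}$ in place of $P$ and $R$. For $t=1/(3d)$ we have $\Phi(ts^*)=t^d\Phi_{\max}$. Taylor expansion at $t\hat s$ then gives some $0\le k\le d$ with

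$$|D^k\Phi(t\hat s)(h,\dots,h)|\gtrsim\Phi_{\max}.$$

The cases $k\le1$ give a constant ratio. The cases $k\ge2$ follow as in theorem 2.8, since theorem 2.6 and lemma 2.7 also cover odd orders.

For hardness, use the blocks of section 3.2, now with $d-3$ blocks $B_r$. Let $\mu_i$ be the average of $s$ on $A_i$, and set

$$\Phi(s)=\ell^3\,C(\mu_1,\dots,\mu_N)\prod_{r=1}^{d-3}\sum_{j\in B_r}s_j.$$

This is a homogeneous multilinear polynomial of degree $d$ with coefficients in $[-1,1]$. Its maximum is $\Lambda'\max C$, where $\Lambda'=\ell^3\lfloor n/(2d)\rfloor^{d-3}=\Omega(n^{d-3+3a-3\zeta/5})$. The all-ones prediction has error at most $n^a$, and Håstad's gap applies as before. □

When $\Phi_{\max}=\Omega(n^{d-1/2+\xi})$, the tolerable error is $n^{5/6+\xi/3}$. With an arbitrary prediction, the ratio is $\Omega(n^{-(1/2-\xi)(d-2)})$.

**Oracle Instantiation and Learnability** Corollary 2.9 suggests training with the loss

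$$L_f(\pi)=\big(\|f(\pi)-x^*(\pi)\|_1/n\big)^4,$$

where $x^*(\pi)$ is a fixed optimum of the instance $\pi$. Let $\mathcal F$ be a class of oracles, subject to the usual measurability conditions. Let $\bar v\ge1$ bound the *average* VC-dimension of its $n$ coordinate classes.

**Proposition 4.2.** *Let $d\ge4$, and consider a distribution over nonnegative $\beta$-smooth instances. With $m=O((\bar v+\log(1/\delta))/\eta^2)$ solved instances, an empirical minimizer $\hat f$ of $L_f$ has the following property with probability at least $1-\delta$. Algorithm 1 with oracle $\hat f$ satisfies*

$$\mathbb E\,p(z)\ \ge\ c_d\Big(\mathbb E\,p_{\max}-\beta n^d\big(\inf_{f\in\mathcal F}\mathbb E L_f+\eta\big)\Big).$$

The proof is in appendix C. The sample bound in [HL] involves the *sum* of the coordinate dimensions, but it does not require solved training instances.

## 5 Concluding Remarks

An oracle remains useful well beyond the range covered by the additive guarantee of [HL]. For nonnegative smooth objectives of every degree $d\ge4$, constant-factor approximation has its threshold at $p_{\max}\approx n^{d-4}\varepsilon^4$, up to factors $n^{o(1)}$.

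Our hardness result locates this threshold, but it does not show that the rate of decay beyond it is optimal. It also concerns general nonnegative objectives rather than MAX-$k$-SAT specifically. Finally, we do not know whether a constant independent of $d$ is attainable throughout the range $\tau_4\to\infty$.

## References

[AKK99] S. Arora, D. Karger, and M. Karpinski. "Polynomial time approximation schemes for dense instances of NP-hard problems". In: *Journal of Computer and System Sciences* 58.1 (1999).

[AN06] N. Alon and A. Naor. "Approximating the cut-norm via Grothendieck's inequality". In: *SIAM Journal on Computing* 35.4 (2006).

[Ant+24] A. Antoniadis, M. Eliáš, A. Polak, and M. Venzin. *Approximation algorithms for combinatorial optimization with predictions*. arXiv:2411.16600.

[BEX24] E. Bampis, B. Escoffier, and M. Xefteris. "Parsimonious learning-augmented approximations for dense instances of NP-hard problems". In: *ICML*. 2024.

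[BL76] J. Bergh and J. Löfström. *Interpolation Spaces: An Introduction*. Springer, 1976.

[Coh+24] V. Cohen-Addad, T. d'Orsi, A. Gupta, E. Lee, and D. Panigrahi. "Learning-augmented approximation algorithms for maximum cut and related problems". In: *NeurIPS*. 2024.

[CT18] J.-F. Culus and S. Toulouse. "2 CSPs all are approximable within a constant differential factor". In: *ISCO*. 2018.

[Fer+05] W. Fernandez de la Vega, R. Kannan, M. Karpinski, and S. Vempala. "Tensor decomposition and approximation schemes for constraint satisfaction problems". In: *STOC*. 2005.

[FK99] A. Frieze and R. Kannan. "Quick approximation to matrices and applications". In: *Combinatorica* 19.2 (1999).

[GMM25] S. Ghoshal, K. Makarychev, and Y. Makarychev. "Constraint satisfaction problems with advice". In: *SODA*. 2025.

[Hås01] J. Håstad. "Some optimal inapproximability results". In: *Journal of the ACM* 48.4 (2001).

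[HL] H.-Y. He and M. Li. *Learning-augmented smooth integer programs with PAC-learnable oracles*. Preprint.

[HLZ13] S. He, Z. Li, and S. Zhang. "Approximation algorithms for discrete polynomial optimization". In: *Journal of the Operations Research Society of China* 1 (2013).

[Hsi+24] J.-T. Hsieh, P. K. Kothari, L. Pesenti, and L. Trevisan. "New SDP roundings and certifiable approximation for cubic optimization". In: *SODA*. 2024.

[KN08] S. Khot and A. Naor. "Linear equations modulo 2 and the $L_1$ diameter of convex bodies". In: *SIAM Journal on Computing* 38.4 (2008).

[Nes98] Y. Nesterov. "Semidefinite relaxation and nonconvex quadratic optimization". In: *Optimization Methods and Software* 9 (1998).

[THZ26] R. Tang, Y. Han, and A. R. Zhang. *From reverse detection–estimation gaps to computational lower bounds for norm approximation*. arXiv:2604.00966.

[Tro09] J. A. Tropp. "Column subset selection, matrix factorization, and eigenvalue optimization". In: *SODA*. 2009.

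[Ver18] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[Ye99] Y. Ye. "Approximating quadratic programming with bound and quadratic constraints". In: *Mathematical Programming* 84 (1999).

## Appendix

### A Proof of theorem 2.6

We use the three-lines theorem in the following form: an entire function that is bounded on the strip $0\le\operatorname{Re}w\le1$, and has modulus at most $B$ on both boundary lines, has modulus at most $B$ throughout the strip. The family $x_j(w)$ below comes from Thorin's proof of the Riesz–Thorin theorem [BL76].

**Step 1: Singular vectors.** Put $m=k-3$, and let $S=T(\cdot,\dots,\cdot,h,h,h)$, a tensor of order $m$. If $m\ge1$, choose real Euclidean unit vectors $x_1,\dots,x_m$ that maximize $S$, and let $\sigma$ be the maximum. Since $\|h\|_2^2\le\varepsilon$,

$$\sigma\ge V\varepsilon^{-m/2}.\tag{6}$$

Optimality in the $j$-th argument gives

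$$S(x_1,\dots,x_{j-1},\cdot,x_{j+1},\dots,x_m)=\sigma x_j.\tag{7}$$

If $m=0$, set $\sigma=V$ and read all lists indexed by $j\le m$ as empty.

**Step 2: The analytic family.** For $w\in\mathbb C$, let $x_j(w)$ have coordinates $\operatorname{sgn}(x_{j,i})|x_{j,i}|^{2w}$, with zero coordinates kept at zero. Then:

- $x_j(1/2)=x_j$;
- $\|x_j(w)\|_\infty\le1$ when $\operatorname{Re}w=0$;
- $\|x_j(w)\|_1=1$ when $\operatorname{Re}w=1$.

Define

$$\begin{aligned}
u_j(w)&=S\big(x_1(w),\dots,x_{j-1}(w),\cdot,x_{j+1}(w),\dots,x_m(w)\big),\\
G(w)&=T\big(u_1(w),\dots,u_m(w),\cdot,h,h\big),\\
F(w)&=\sum_{i=1}^nG(w)_i\,G(1-w)_i.
\end{aligned}$$

The function $F$ is a finite linear combination of functions $\exp(\lambda w)$ with real $\lambda$. It is therefore entire and bounded on the strip. It also satisfies $F(w)=F(1-w)$.

**Step 3: The boundary.** Let $\operatorname{Re}w=1$. By (2), $N(u_j(w))\le\varepsilon^3$. Since $\operatorname{Re}(1-w)=0$, inequality (3) gives $\|u_j(1-w)\|_1\le2^kW$. Applying (2) again,

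$$N(G(1-w))\le(2^kW)^m\varepsilon^2.$$

Now $F(w)=T(u_1(w),\dots,u_m(w),G(1-w),h,h)$, so (4) yields

$$|F(w)|\le A\,\varepsilon^{3m+2}(2^kW)^m.\tag{8}$$

By the symmetry of $F$, the same bound holds when $\operatorname{Re}w=0$. The three-lines theorem extends (8) to $w=1/2$.

**Step 4: The center.** By (7), $u_j(1/2)=\sigma x_j$. Hence $G(1/2)$ is real and $|\langle G(1/2),h\rangle|=\sigma^{m+1}$. Cauchy–Schwarz gives

$$F(1/2)=\|G(1/2)\|_2^2\ge\sigma^{2m+2}/\varepsilon.$$

Combining this with (6) and (8),

$$A\ \ge\ \frac{V^{2m+2}}{\varepsilon^{(m+3)(m+1)}(2^kW)^m}=2^{-km}\,V\Big(\frac V{\varepsilon^k}\Big)^{m+1}\Big(\frac VW\Big)^m.\qquad\square$$

### B Proof of theorem 2.10

We may assume $\tau_3\ge1$, since otherwise the claim is trivial. Let $g=\nabla P(\hat s)$ and $H=D^2P(\hat s)$, and define

$$Q(u)=P(\hat s)+\langle g,u\rangle+\tfrac12H(u,u).$$

By Taylor's theorem and lemma 2.2, whenever $\hat s+u\in[-1,1]^n$,

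$$|P(\hat s+u)-Q(u)|\lesssim\beta n^{d-3}\|u\|_1^3.\tag{9}$$

**Step 1: Weights.** For $y_j\in[-1,1]^n$, the polynomial $t\mapsto D^kP(t\hat s)(y_1,\dots,y_k)$ has magnitude $\lesssim R$ on $\Gamma$, by lemma 2.3. By (1), the same holds at $t=1$. Hence $\|g\|_1\lesssim R$ and $\|H\|_\square\lesssim R$.

We now use Grothendieck factorization, which Tropp [Tro09] applied to select coordinates. Consider the strictly feasible semidefinite program

$$\min\sum_i\lambda_i\qquad\text{s.t. }-\operatorname{diag}(\lambda)\preceq H\preceq\operatorname{diag}(\lambda).$$

Its dual maximizes $\langle H,X-Y\rangle$ over $X,Y\succeq0$ with $X_{ii}+Y_{ii}=1$. If $X$ and $Y$ are the Gram matrices of $(a_i)$ and $(b_i)$, then $(X-Y)_{ij}$ is the inner product of the unit vectors $(a_i,b_i)$ and $(a_j,-b_j)$. Grothendieck's inequality therefore bounds the optimum by $O(\|H\|_\square)$.

We can thus compute a feasible $\lambda$ such that the weights $\omega_i=\lambda_i+|g_i|$ have sum $\lesssim R$. Feasibility implies $|H(u,v)|\le\|u\|_\lambda\|v\|_\lambda$, where $\|u\|_\lambda^2=\sum_i\lambda_iu_i^2$.

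**Step 2: The algorithm.** Sort the coordinates by decreasing weight. For each prefix $J$, apply the quadratic algorithm to $s\mapsto Q(s-\hat s)$ on the subcube that agrees with $\hat s$ outside $J$. Among these outputs and $\hat s$, return the point with the largest value of $P$.

**Step 3: Analysis.** Put $K=\lceil\tau_3^{2/7}\rceil$, and consider the prefix $J$ of size $\min\{n,K\varepsilon\}$. Each coordinate outside $J$ has weight $\lesssim R/(K\varepsilon)$.

Write $2h=v+v'$, with $v$ supported in $J$ and $v'$ outside it. As $v'$ has at most $\varepsilon$ nonzero coordinates,

$$|\langle g,v'\rangle|\lesssim R/K,\qquad\|v'\|_\lambda^2\lesssim R/K,\qquad\|v\|_\lambda^2\lesssim R.$$

It follows that $|Q(2h)-Q(v)|\lesssim R/\sqrt K$.

By (9), the Taylor error is at most $E=O_d(K^3R/\tau_3)$, both on the subcube and at $s^*$. On the subcube, therefore,

$$\max Q\ge R-E-O_d(R/\sqrt K),\qquad\min Q\ge-E.$$

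The quadratic algorithm attains expected $Q$-value at least $\kappa\max Q+(1-\kappa)\min Q$. Applying (9) once more, the expected $P$-value of its output is at least

$$\kappa R-O_d\big(R/\sqrt K+K^3R/\tau_3\big)=\big(\kappa-O_d(\tau_3^{-1/7})\big)R.\qquad\square$$

### C Proof of proposition 4.2

Let $v_i$ be the VC-dimension of the $i$-th coordinate class. Expanding the fourth power gives

$$L_f(\pi)=\frac1{n^4}\sum_{i_1,\dots,i_4}\ \prod_{j=1}^4\mathbb I\{f_{i_j}(\pi)\ne x^*_{i_j}(\pi)\}.$$

For a fixed tuple, the products form a class of VC-dimension $O(v_{i_1}+\dots+v_{i_4})$, by Sauer's lemma. A Boolean class of VC-dimension $v$ has expected uniform deviation $O(\sqrt{v/m})$ between empirical and true means [Ver18, Section 8.3]. Averaging over tuples and applying Jensen's inequality bounds the expected uniform deviation of $\{L_f\}$ by $O(\sqrt{\bar v/m})$.

Since $0\le L_f\le1$, McDiarmid's inequality shows that this deviation is at most $\eta/2$ with probability at least $1-\delta$. On that event, $\mathbb EL_{\hat f}\le\inf_f\mathbb EL_f+\eta$. It remains to take expectations in corollary 2.9, using $n^{d-4}\varepsilon^4=n^dL_{\hat f}(\pi)$. □
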